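\documentclass[11pt,reqno]{amsart}
\usepackage[a4paper,margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks
\newcommand{\R}{\mathbf{R}}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\diag}{\mathrm{diag}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\title[Resolution limit for noisy diffusion processes]{The resolution limit for the drift of periodic ergodic diffusion processes observed with Gaussian noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We determine how finely the drift of a $d$-dimensional diffusion process can be resolved from noisy observations with step $h$ and horizon $T\asymp h^{-\kappa}$, $\kappa>0$. The drift is periodic, the diffusion matrix $A$ is constant, the noise is Gaussian with variance $\Lambda$, and both matrices are known and nonsingular. Recovery of the phase of a sinusoidal gradient drift with spatial frequency $k$ has a sharp threshold at $\sqrt h\,k^{T}(A\#\Lambda)k=2\log T$, where $\#$ is the matrix geometric mean. Over Sobolev balls of order $s>1+d/2$, the minimax squared $L^2$-risk has the order $T^{-2s/(2s+d)}+(\sqrt h/\log T)^{s}$. We find its exact constant when $0<\kappa-(2s+d)/4\le1$. The upper bounds come from a periodogram of weighted local means and a multi-step correction that needs no search for an initial value. The lower bounds come from a convergent expansion of the exact likelihood.
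\end{abstract}

\maketitle

\section{Introduction}

Let $X$ be the $d$-dimensional diffusion process solving
\[
\dd X_t=b(X_t)\,\dd t+A^{1/2}\dd w_t,\qquad X_0=x_0,
\]
where $w$ is a Wiener process, $A$ is a constant positive definite matrix and the unknown drift $b$ is $2\pi$-periodic in each coordinate. Then $X$ is ergodic modulo $2\pi$. The data are
\[
Y_i=X_{ih}+\Lambda^{1/2}\varepsilon_i,\qquad i=0,\dots,n,
\]
with independent standard normal vectors $\varepsilon_i$, a step $h=h_n\to0$ and a horizon $T=nh\asymp h^{-\kappa}$. The matrices $A$ and $\Lambda$ are known, and $\Lambda$ is nonsingular. We ask which features of $b$ survive the noise.

Parametric inference for noisy ergodic diffusions has been developed through local means by Favetto \cite{F14,F16} and Nakakita and Uchida \cite{NUa,NUb}. Kaino, Nakakita and Uchida \cite{KNU} add Bayes type initial estimators computed from reduced data. Their test case is a drift containing sinusoids of unknown frequency, for which optimisation from a random starting point fails. In the limit theorems of \cite{NUa,NUb,KNU} the drift parameter has the same asymptotic variance as under continuous observation without noise. For the volatility, in contrast, the price of the noise is visible and known exactly \cite{GJ,R}. Nonparametric drift estimation without noise is studied in \cite{H,CGR,D} and, for periodic drifts, in \cite{NR}. With noise, Schmisser \cite{S} gives upper bounds for penalised least squares estimators in dimension one, and Maillet and Szymanski \cite{MS} obtain polynomial rates for the invariant density. We know of no lower bound for the drift in this setting that reflects the noise.

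Local means blur the state at the scale $h^{1/4}$. This does not matter for a fixed parametric drift, but it does when the frequencies in an example such as that of \cite{KNU} are large. It is then unclear whether the information has been destroyed by the noise or only by the averaging. We answer this question in the model above. Put
\[
V:=\frac{\sqrt h}{2}\,A\#\Lambda,\qquad A\#\Lambda:=A^{1/2}\big(A^{-1/2}\Lambda A^{-1/2}\big)^{1/2}A^{1/2}.
\]
Theorem \ref{thm1} shows, for every $\kappa>0$, that $k^TVk=\log T$ is the sharp threshold for locating a sinusoidal gradient drift of frequency $k$. Under the balance condition $nh^{3/2}\to0$ of \cite{KNU}, it is also the sharp threshold between exact recovery of an unknown frequency and impossibility of detecting the oscillation. Theorem \ref{thm2} gives the minimax rate over Sobolev balls of order $s>1+d/2$ for every $\kappa>0$. The rate of continuous observation is attainable if and only if $\kappa\le\kappa_0:=(2s+d)/4$. For $\kappa_0<\kappa\le\kappa_0+1$ we also obtain the exact constant.

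The main difficulty is that the information is exponentially small in $k^TVk$. For long horizons it is smaller than the usual error bound of any fixed-order approximation to the likelihood. We therefore expand the exact log-likelihood to all orders, and show that every term which depends on the phase is damped at least as strongly as the first.

Several tools are borrowed. The expansion uses the tree formula of Brydges and Kennedy \cite{BK}, as in the study of the sine-Gordon model. The damping estimate is a discrete form of an energy bound of Bogomol'nyi \cite{B}. Two-sided exponential weights are those of the Kalman smoother, and appear in volatility estimation in \cite{JM}. Risks dominated by the bias are familiar from Gaussian deconvolution with independent data \cite{Fan,E}.

Section 2 fixes the notation and assumptions. Section 3 defines the estimators and states the results. Section 4 contains an example, Section 5 some remarks, and Section 6 the proofs.

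\section{Notation and assumptions}

We use the following notation.
\begin{itemize}
\item $|u|_A^2:=u^TAu$, and $\ii$ is the imaginary unit. Constants $C$ do not depend on $n$ or on any frequency, and all bounds are for sufficiently large $n$.
\item Integrals in $x$ are over the torus $\R^d/2\pi\Z^d$ with normalised Lebesgue measure. For a periodic function $f$, $\|f\|$ is its $L^2$-norm, $\hat f(k):=\int e^{-\ii k\cdot x}f(x)\dd x$, and
\[
\|f\|_{H^s}^2:=\sum_{k\in\Z^d}(1+|k|^2)^s|\hat f(k)|^2,\qquad \|f\|_W:=\sum_{k\in\Z^d}|\hat f(k)|.
\]
$\Pi_N$ is the projection on the frequencies $|k|\le N$. For matrices, $\|\cdot\|$ is the operator norm.
\item We fix $s>1+d/2$. $\mathcal B(L)$ is the set of real vector fields $b$ with $\|b\|_{H^s}\le L$.
\item We choose $S$ with $A=SS^T$ and $\Lambda=S\diag(\lambda_1,\dots,\lambda_d)S^T$, and put $\tau_l:=\sqrt{\lambda_lh}$. With $\eta=S^Tk$,
\[
\zeta(k):=k^TVk=\frac12\sum_{l=1}^d\tau_l\eta_l^2 .
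\]
The largest eigenvalue of $V$ is $v$, so that $v\asymp\sqrt h$.
\item $P_b$ is the law of $(Y_0,\dots,Y_n)$ and $\E_b$ the corresponding expectation. $\KL$ and $\TV$ are the Kullback--Leibler divergence and the total variation distance.
\item $\mu_b$ is the invariant density on the torus, and $f_b:=b\mu_b$. We write $\bar\E_b$ for the expectation when $X_0$ has the law $\mu_b$ modulo $2\pi$.
\end{itemize}

The following conditions hold throughout.
\begin{itemize}
\item[{[A1]}] $A$ is known and positive definite, $b\in H^s$, and $x_0\sim N(0,A)$ is independent of $w$.
\item[{[A2]}] $\Lambda$ is known and positive definite. The $\varepsilon_i$ are i.i.d.\ $N(0,I_d)$ and independent of $(x_0,w)$.
\item[{[A3]}] $h\to0$ and $T\asymp h^{-\kappa}$ for some $\kappa>0$.
\end{itemize}

\begin{remark}
[A3] means $h\asymp n^{-\gamma}$ with $\gamma=1/(1+\kappa)\in(0,1)$. The weakest balance condition in \cite{KNU} is $nh^{3/2}\to0$, that is, $\kappa<1/2$.
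\end{remark}

The stationary Fokker--Planck equation says that $\mu_b=\mu[f_b]$, where $\mu[\cdot]$ is the affine map
\begin{equation}\label{FP}
\mu[f](x):=1-2\ii\sum_{k\ne0}\frac{k\cdot\hat f(k)}{|k|_A^2}\,e^{\ii k\cdot x}.
\end{equation}
Hence $f_b$ determines $b$, and we estimate $f_b$ first.

\section{Multi-step estimator and resolution limit}

\subsection{Construction of the initial and multi-step estimators}

Fix $\delta\in(0,1/2)$ and a constant $R$, to be chosen in \eqref{R}. Let $p:=\lceil Rh^{-1/2}\rceil$ and $\ell:=(2p-1)h$. We divide the data into $J:=\lfloor n/(2p)\rfloor$ blocks of $2p$ observations. For $0\le i<2p$ let
\[
W_i:=S\diag(w_{i,1},\dots,w_{i,d})S^{-1},\qquad w_{i,l}\propto e^{-|i-p+1/2|h/\tau_l},\qquad \sum_iw_{i,l}=1.
\]
Each block gives a weighted local mean and a difference of ordinary local means,
\[
\tilde Y_j:=\sum_{i=0}^{2p-1}W_iY_{2pj+i},\qquad D_j:=\frac1p\sum_{i=0}^{p-1}\big(Y_{2pj+p+i}-Y_{2pj+i}\big).
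\]
For $t\in((i-1)h,ih]$, $1\le i<2p$, put $\phi(t):=\min(i,2p-i)/p$ and $g_k(t):=\sum_{m\ge i}W_m^Tk$. We define the deterministic quantities
\begin{gather*}
\Phi(t):=\int_0^t\phi,\qquad E_k(t):=\int_0^t|k-g_k|_A^2+\int_t^\ell|g_k|_A^2,\qquad \nu_k:=\sum_ik^TW_i\Lambda W_i^Tk,\\
M_k:=\int_0^\ell e^{-E_k(t)/2}\big(\phi(t)I_d+\Phi(t)Ak\,g_k(t)^T\big)\dd t .
\end{gather*}
We show in Section 6.2 that $M_k$ is invertible and that $R$ can be fixed so that
\begin{equation}\label{R}
\max\{\nu_k,E_k(\ell/2)\}\le(1+\delta/2)\,\zeta(k)/2\qquad\text{for all }k.
\end{equation}
The initial estimator of $\hat f_b(k)$, $k\in\Z^d$, is the periodogram type statistic
\[
\tilde f_k:=e^{\nu_k/2}M_k^{-1}\,\frac1J\sum_{j=0}^{J-1}\Psi_{k,j},\qquad
\Psi_{k,j}:=e^{-\ii k\cdot\tilde Y_j}\Big(D_j+\frac{\ii ph}{2}Ak\Big).
\]
Its bias $r_k(b):=\bar\E_b\tilde f_k-\hat f_b(k)$ is a known function of $b$.

We remove the bias by iteration. By Lemma \ref{standard} below there are $L',c_0>0$ such that the closed convex set
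\[
\mathcal F:=\{f:\ \|f\|_{H^s}\le L',\ \mu[f]\ge c_0\}
\]
of real vector fields contains $f_b$ for all $b\in\mathcal B(L)$. For $f\in\mathcal F$, the drift $b[f]:=f/\mu[f]$ lies in a fixed Sobolev ball and satisfies $f_{b[f]}=f$. Define the cut-off $N$ by
\[
N=T^{1/(2s+d)}\ \text{ if }\kappa\le\kappa_0,\qquad
vN^2=(1-\delta)\min(\kappa-\kappa_0,1)\log(1/h)\ \text{ if }\kappa>\kappa_0,
\]
where $\kappa_0=(2s+d)/4$. Starting from $f^{(0)}:=0$, put
\[
\check f^{(m)}(x):=\sum_{|k|\le N}\big(\tilde f_k-r_k(b[f^{(m)}])\big)e^{\ii k\cdot x},
\]
and let $f^{(m+1)}$ be the $L^2$-projection of $\check f^{(m)}$ on $\mathcal F$. With $m_*:=\lceil s/\delta^2\rceil+1$, the multi-step estimator is
\[
\check b_n:=\Pi_{(1-\delta)N}\left(\frac{\check f^{(m_*)}}{\max\{\mu[\check f^{(m_*)}],c_0\}}\right).
\]
The number of steps does not depend on $n$, and the only optimisation is a convex projection.

\subsection{Information bounds and main results}

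The first lemma describes the initial estimator.

\begin{lemma}\label{upper}
Assume [A1]--[A3]. The constants in (1) and (2) depend on $b$ only through a bound for $\|b\|_\infty$.
\begin{enumerate}
\item For every $q\ge2$ and $k\in\Z^d$,
\[
\E_b\big[|\tilde f_k-\hat f_b(k)-r_k(b)|^q\big]^{1/q}\le C_q\,T^{-1/2}e^{(1+\delta)\zeta(k)/2}.
\]
\item For every $k\in\Z^d$, $|r_k(b)|\le Ch^{1/4}e^{(1+\delta)\zeta(k)/4}$.
\item For $b,b'$ in a fixed Sobolev ball and every $N\ge1$,
\[
\Big(\sum_{|k|\le N}|r_k(b)-r_k(b')|^2\Big)^{1/2}\le Ch^{1/4}e^{(1+\delta)vN^2/4}\,\|f_b-f_{b'}\|.
\]
\end{enumerate}
\end{lemma}

The second lemma concerns the full data, and so applies to every estimator.

\begin{lemma}\label{lower}
Assume [A1]--[A3]. There is $c_1>0$ with the following property. Let $B,B'$ be real trigonometric polynomials with frequencies in $\{|k|\le N\}$ and $\|B\|_W,\|B'\|_W\le\epsilon$. Suppose that $z:=N^2\sqrt h$ satisfies $1\le z\le\log^2(1/h)$ and $\epsilon z^2\le c_1$. Put $b=A\nabla B$ and $b'=A\nabla B'$.
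\begin{enumerate}
\item If $\zeta(k)\ge\zeta_0$ for all frequencies $k$ of $B-B'$, then
\[
\KL(P_b,P_{b'})\le CN^2\|B-B'\|_W^2\big\{\sqrt h+Tz^2(e^{-\zeta_0}+\epsilon^2z^4)\big\}.
\]
\item If $B=\epsilon\cos(k\cdot x+\varphi)$ and $B'=\epsilon\cos(k\cdot x+\varphi')$, then
\[
\KL(P_b,P_{b'})\le CN^2\epsilon^2\big\{\sqrt h+Tz^2e^{-\zeta(k)}\big\}.
\]
\end{enumerate}
\end{lemma}

In (2) no polynomial remainder multiplies $T$. This is what allows arbitrary $\kappa$ in the theorems.

\begin{theorem}\label{thm1}
Assume [A1]--[A3]. Let $u_0>0$, and let $k_n\in\Z^d$ satisfy $\zeta(k_n)/\log T\to c\in(0,\infty)$. Put
\[
b_{n,\varphi}(x):=u_n\sin(k_n\cdot x+\varphi),\qquad u_n:=u_0Ak_n/|Ak_n|.
\]
\begin{enumerate}
\item Let $\kappa>0$ be arbitrary. If $c<1$ and $\delta$ is chosen with $(1+\delta)c<1$, then $\arg(\ii u_n\cdot\tilde f_{k_n})\to\varphi$ modulo $2\pi$ in $P_{b_{n,\varphi}}$-probability, uniformly in $\varphi$. If $c>1$, then
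\[
\sup_{\varphi,\varphi'}\TV\big(P_{b_{n,\varphi}},P_{b_{n,\varphi'}}\big)\to0 .
\]
\item Let $\kappa\le1$, $c<c'<1$ and $(1+\delta)c'<1$. Let the drift be $b_0+u'_n\sin(k_n\cdot x+\varphi)$, with any fixed $b_0\in H^s$ and any vectors $u'_n$ of length $u_0$. With probability tending to one, the maximisers of $|\tilde f_k|$ over $\{k\in\Z^d:|k|\ge\log n,\ \zeta(k)\le c'\log T\}$ are $\pm k_n$.
\item Let $\kappa<1/2$ and $c>1$. Then $\sup_\varphi\TV(P_{b_{n,\varphi}},P_0)\to0$.
\end{enumerate}
\end{theorem}

The estimator in (2) does not use $b_0$, $u'_n$ or $\varphi$. We next consider the minimax risk
\[
\mathcal R_n:=\inf_{\check b}\sup_{b\in\mathcal B(L)}\E_b\|\check b-b\|^2,
\]
where the infimum is over all estimators based on $Y_0,\dots,Y_n$.

\begin{theorem}\label{thm2}
Assume [A1]--[A3], and let $s>1+d/2$, $L>0$ and $\kappa_0=(2s+d)/4$.
\begin{enumerate}
\item If $\kappa\le\kappa_0$, then $\mathcal R_n\asymp T^{-2s/(2s+d)}$.
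\item If $\kappa>\kappa_0$, then $\mathcal R_n\asymp(\sqrt h/\log T)^s$.
\item If $\kappa_0<\kappa\le\kappa_0+1$, then
\[
\mathcal R_n=(1+o(1))\,L^2\left(\frac{\lambda_{\max}(A\#\Lambda)\sqrt h}{2\log(Th^{\kappa_0})}\right)^{s}.
\]
\end{enumerate}
The estimator $\check b_n$ attains the rates in (1) and (2). It attains the constant in (3) up to the factor $(1-\delta)^{-3s}$.
\end{theorem}

\section{Example}

Let $d=1$. The threshold frequency in Theorem \ref{thm1} is
\[
k_*=\frac{\sqrt{2\log T}}{(A\Lambda h)^{1/4}}.
\]
For the design $h=4\times10^{-6}$, $T=200$, $\Lambda=10^{-3}$ of \cite{KNU}, with the constant value $A=4$, this gives $k_*\approx289$. The number only indicates the scale: the theorem is asymptotic, and the model simulated in \cite{KNU} does not satisfy [A1].

Now let $s=2$ and $h=n^{-\gamma}$, so that $\kappa_0=5/4$. For $\gamma\ge4/9$ the minimax risk has the order $T^{-4/5}$, as without noise. For $\gamma<4/9$ it has the order $h/\log^2n$. For $4/13\le\gamma<4/9$,
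\[
\mathcal R_n=(1+o(1))\,\frac{L^2A\Lambda h}{4\log^2(Th^{5/4})}.
\]

\section{Concluding remarks}

Once $\kappa$ exceeds $\kappa_0$, raising the horizon to a higher power of $1/h$ improves the risk by at most a constant factor. This is an effect of the noise. Without it, a scalar drift can be estimated at a polynomial rate in $T$ even when $h$ is fixed \cite{GHR}.

We have not determined the constant in Theorem \ref{thm2} for $\kappa>\kappa_0+1$. There, Lemma \ref{upper}(3) no longer gives a contraction on all the frequencies that would be needed. State-dependent or unknown diffusion matrices, unknown $\Lambda$ and non-Gaussian noise are not covered.

\section{Proofs}

\subsection{Lemmas on the latent process}

\begin{lemma}\label{standard}
Let $b\in H^s$ and $b^*:=-b+A\nabla\log\mu_b$.
\begin{enumerate}
\item We have $C^{-1}\le\mu_b\le C$ and $\|\mu_b\|_{H^1}\le C$. From any starting point, the law of $X_t$ modulo $2\pi$ is within $Ce^{-t/C}$ of $\mu_b$ in total variation. Here $C$ depends on $b$ only through a bound for $\|b\|_\infty$.
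\item Under $\bar\E_b$, given $X_t=x$ modulo $2\pi$, the process $(x+X_{t-u}-X_t)_{0\le u\le t}$ is a diffusion started at $x$ with drift $b^*$ and diffusion matrix $A$.
\item On a fixed Sobolev ball, $f_b$, $1/\mu_b$ and $b^*$ are bounded in $H^s$, and $\|b^*-b'^*\|\le C\|f_b-f_{b'}\|$.
\end{enumerate}
\end{lemma}

\begin{proof}
By the two-sided Gaussian bounds for bounded drifts \cite{Ar}, the transition density on the torus at time one is bounded above and below. This gives the pointwise bounds for $\mu_b$ and Doeblin's condition. The $H^1$-bound follows from \eqref{FP}. Part (2) is the time reversal formula \cite{HP}.

Multiplication by $b$ is bounded on $H^r$ for $0\le r\le s$, and \eqref{FP} gains one derivative. Hence $\mu_b$ is bounded in $H^{s+1}$, which gives the bounds in (3). Finally $\|\mu_b-\mu_{b'}\|_{H^1}\le C\|f_b-f_{b'}\|$ by \eqref{FP}, and $b^*=(A\nabla\mu_b-f_b)/\mu_b$.
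\end{proof}

Let $b=0$ and fix $j\ge h^{-1/2}$. Given $Y_0,\dots,Y_j$, the process $(X_t)_{0\le t\le jh}$ is Gaussian, with a mean $\hat X_t$ and a non-random covariance $\Sigma(t,u)$. Differentiating Bayes' formula gives
\begin{equation}\label{dX}
\partial\hat X_t/\partial Y_j=\Sigma(t,jh)\Lambda^{-1}.
\end{equation}
Let $\mathfrak m$ be Lebesgue measure on $[0,jh]$ plus an atom of mass $\sqrt h$ at each endpoint.

\begin{lemma}\label{post}
Uniformly in $j\ge h^{-1/2}$, the following hold.
\begin{enumerate}
\item $\sup_t\int\|\Sigma(t,u)\|\,\mathfrak m(\dd u)\le Ch$.
\item For all $k\in\R^d$, $r\ge1$, times $t_1,\dots,t_r\in[0,jh]$ and integers $q_1,\dots,q_r$ with sum $Q$,
\[
\Var\Big(\sum_aq_a\,k\cdot X_{t_a}\,\Big|\,Y_0,\dots,Y_j\Big)\ge(1-C\sqrt h)\,|Q|\,\zeta(k).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
After multiplication by $S^{-1}$ the coordinates are independent. It therefore suffices to treat a scalar Wiener process started from $N(0,1)$, with noise variance $\lambda$ and $\tau=\sqrt{\lambda h}$.

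(1) Consider the values of $X$ at the grid points and at $t,u$. Their conditional precision matrix $K$ is positive definite with non-positive off-diagonal entries, so $K^{-1}$ has non-negative entries. Moreover $K\mathbf 1\ge\lambda^{-1}\mathbf 1_{\rm grid}$. Hence $\Sigma\ge0$ and $\sum_i\Sigma(t,ih)\le\lambda$.

Given the grid values, $X$ consists of Brownian bridges. So $\Sigma(t,\cdot)$ is the linear interpolant of its grid values plus a bridge covariance, which is at most $h$ and is supported on one cell. Thus $\int\Sigma(t,u)\dd u\le\lambda h+h^2$. The mean of the $\lceil h^{-1/2}\rceil$ nearest observations estimates $X_t$ with mean squared error at most $C\sqrt h$. Hence $\Sigma\le C\sqrt h$, which handles the atoms.

(2) The conditional variance of $\sum_aq_aX_{t_a}$ is the minimum over $(c_i)$ of the variance of $\sum_aq_aX_{t_a}-\sum_{i=0}^jc_iY_i$. Put $u_i:=\sum_{m\ge i}c_m$, so that $u_{j+1}=0$, and $\mathfrak n(t):=\sum_{a:t_a\ge t}q_a$. This variance equals
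\[
(Q-u_0)^2+\sum_{i=1}^j\int_{(i-1)h}^{ih}(\mathfrak n(t)-u_i)^2\dd t+\lambda\sum_{i=0}^jc_i^2 .
\]
Let $\varrho(u)$ be the distance from $u$ to $\Z$. Since $\mathfrak n$ takes integer values, the variance is at least
\[
\mathcal V:=(Q-u_0)^2+\sum_{i=0}^j\big(h\varrho(u_{i+1})^2+\lambda c_i^2\big).
\]
Let $\Omega(u):=\int_0^u\varrho$, so that $\Omega(Q)=Q/4$. As $\varrho$ is $1$-Lipschitz,
\[
2\tau|\Omega(u_i)-\Omega(u_{i+1})|\le2\tau|c_i|\varrho(u_{i+1})+\tau c_i^2\le(1+\tau/\lambda)\big(h\varrho(u_{i+1})^2+\lambda c_i^2\big),
\]
and $2\tau|\Omega(Q)-\Omega(u_0)|\le\tau(Q-u_0)^2\le(Q-u_0)^2$. Summation gives $\tau|Q|/2\le(1+\tau/\lambda)\mathcal V$. Multiplying by $\eta_l^2$ and adding over the coordinates proves (2).
\end{proof}

\subsection{Evaluation of the initial estimator}

\begin{proof}[Proof of Lemma \ref{upper}]
We drop the index $k$ from $g_k$ and $E_k$, and write $\zeta=\zeta(k)$. Note that $\ell\asymp\sqrt h$, $|g|\le C|k|$ and $\ell|k|^2\le C\zeta$.

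\emph{Step 1: the weights.} For $t\in((i-1)h,ih]$ let $\pi_l(t):=\sum_{m\ge i}w_{m,l}\in[0,1]$. This function is non-increasing, and $\pi_l(\ell-t)=1-\pi_l(t)$ almost everywhere. For real $y$,
\begin{equation}\label{diag}
|yk-g|_A^2=\sum_l\eta_l^2(y-\pi_l)^2,\qquad k^TAg=\sum_l\eta_l^2\pi_l\ge0 .
\end{equation}
Let $h\to0$ and then $R\to\infty$. By Riemann approximation, the coefficients of $\tau_l\eta_l^2$ in $\nu_k$ and in $E(\ell/2)$ both tend to $\int_{\R}(e^{-|u|}/2)^2\dd u=1/4$. This proves \eqref{R}.

By \eqref{diag}, $E'=\sum_l\eta_l^2(1-2\pi_l)$. Thus $E$ is convex and symmetric about $\ell/2$, and $|E'|\le|k|_A^2$. Write $M_k=\alpha I_d+Ak\,\beta^T$, where $\alpha=\int\phi e^{-E/2}$ and $\beta=\int\Phi ge^{-E/2}$. Both $\phi$ and $e^{-E/2}$ are non-increasing in $|t-\ell/2|$, and the mean of $\phi$ is at least $1/2$. Chebyshev's integral inequality gives
\[
\alpha\ge\frac12\int_0^\ell e^{-E/2}\ge\frac{\ell\,e^{-E(\ell/2)/2}}{C(1+\zeta)}.
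\]
It follows also that $|Ak||\beta|\le C\zeta\alpha$. Since $\beta^TAk\ge0$, the Sherman--Morrison formula shows that $M_k$ is invertible, with
\begin{equation}\label{Minv}
\|M_k^{-1}\|\le C\ell^{-1}(1+\zeta)^2e^{E(\ell/2)/2}.
\end{equation}

\emph{Step 2: the mean.} The latent parts of $k\cdot\tilde Y_0$ and $D_0$ are $k\cdot X_0+\int_0^\ell g\cdot\dd X$ and $\int_0^\ell\phi\,\dd X$. Their noise parts are independent, because the first set of weights is even about the centre of the block and the second is odd. By symmetry $\int_0^\ell\phi g=phk/2$. With $H_t:=\int_0^t\phi\,(\dd X_u+\ii Ag\,\dd u)$ we obtain
\begin{equation}\label{Xi}
\E_b[\Psi_{k,0}\mid X]=e^{-\nu_k/2}\,\Xi,\qquad \Xi:=\exp\Big(-\ii k\cdot X_0-\ii\int_0^\ell g\cdot\dd X\Big)H_\ell .
\end{equation}
Let $\mathcal E_t:=\exp(-\ii k\cdot X_0-\ii\int_0^tg\cdot\dd X+\frac12\int_0^t|g|_A^2)$. It\^o's formula gives
\[
\dd(\mathcal E_tH_t)=\mathcal E_t\big(\phi(t)I_d-\ii H_tg(t)^T\big)\dd X_t .
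\]
Therefore
\begin{equation}\label{cond}
\E_b[\Xi\mid X_0]=\int_0^\ell e^{-\frac12\int_t^\ell|g|_A^2}\,\E_b\big[e^{-\ii k\cdot X_t}G_t\,b(X_t)\mid X_0\big]\dd t,
\end{equation}
where
\[
G_t:=\exp\Big(\ii\int_0^t(k-g)\cdot\dd X\Big)\big(\phi(t)I_d-\ii H_tg(t)^T\big)
\]
depends only on the increments of $X$ on $[0,t]$. Put $m_b(t,k,x):=\bar\E_b[G_t\mid X_t=x\bmod2\pi]$. For $b=0$, Gaussian integration gives
\[
m_0(t,k,x)=e^{-\frac12\int_0^t|k-g|_A^2}\big(\phi(t)I_d+\Phi(t)Ak\,g(t)^T\big),
\]
which does not depend on $x$. Comparison with the definition of $M_k$ yields
\begin{equation}\label{rk}
r_k(b)=M_k^{-1}\int_0^\ell e^{-\frac12\int_t^\ell|g|_A^2}\int e^{-\ii k\cdot x}(m_b-m_0)(t,k,x)f_b(x)\,\dd x\,\dd t .
\end{equation}

\emph{Step 3: the bias.} The variable $G_t$ is defined for all real $k=h^{-1/4}\xi$. It involves $X$ only through $h^{-1/4}$ times integrals of bounded deterministic functions against $\dd X$ on $[0,t]$. These have bounded moments whenever the increments, read forwards or backwards, are those of a diffusion with bounded drift. Under any such law,
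\begin{equation}\label{G}
\E\|\partial_\xi^{\mathbf a}G_t\|^2\le C(1+|\xi|^2)^2\qquad\text{for all multi-indices }|\mathbf a|\le d .
\end{equation}
For two laws $P,P'$ and a random matrix $G$, the Cauchy--Schwarz inequality and the bound of the Hellinger distance by $\KL$ give
\begin{equation}\label{hell}
\|\E G-\E'G\|^2\le2\big(\E\|G\|^2+\E'\|G\|^2\big)\KL(P,P').
\end{equation}
Let $K_{b,b'}(x)$ be the divergence between the laws of the backward paths in Lemma \ref{standard}(2). Girsanov's theorem and stationarity give
\begin{equation}\label{K}
\int K_{b,b'}\,\mu_b\,\dd x\le C\ell\|b^*-b'^*\|^2,\qquad \sup_xK_{b,0}(x)\le C\ell\|b^*\|_\infty^2 .
\end{equation}
By Lemma \ref{standard}(1), $\|b^*\|\le C$. Apply \eqref{hell}, integrate against $\mu_b$ using the Cauchy--Schwarz inequality, and use \eqref{G} under the stationary forward law. This gives $\int\|m_b-m_0\|\mu_b\,\dd x\le C(1+\zeta)h^{1/4}$. Part (2) now follows from \eqref{rk}, \eqref{Minv} and \eqref{R}, since powers of $1+\zeta$ are bounded by $Ce^{\delta\zeta/8}$.

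For (3), put
\[
\rho(t,\xi,\cdot):=(m_b-m_{b'})f_b+(m_{b'}-m_0)(f_b-f_{b'}),
\]
with $m_b,m_{b'},m_0$ evaluated at the frequency $h^{-1/4}\xi$. By \eqref{G}--\eqref{K} and Lemma \ref{standard}(3),
\[
\|\partial_\xi^{\mathbf a}\rho(t,\xi,\cdot)\|\le C(1+|\xi|^2)h^{1/4}\|f_b-f_{b'}\|,\qquad|\mathbf a|\le d .
\]
Let $\hat\rho(t,\xi,k)$ be the Fourier coefficients in $x$. Sobolev's inequality in $\xi$ and Parseval's identity in $x$ give
\begin{align*}
\sum_{k\in\Z^d}\ \sup_{|\xi|\le h^{1/4}N}|\hat\rho(t,\xi,k)|^2
&\le C\sum_{|\mathbf a|\le d}\int_{|\xi|\le h^{1/4}N+1}\|\partial_\xi^{\mathbf a}\rho(t,\xi,\cdot)\|^2\dd\xi\\
&\le C(1+vN^2)^{2+d/2}\sqrt h\,\|f_b-f_{b'}\|^2 .
\end{align*}
By \eqref{rk}, $|r_k(b)-r_k(b')|\le\|M_k^{-1}\|\int_0^\ell|\hat\rho(t,h^{1/4}k,k)|\dd t$. Minkowski's inequality, \eqref{Minv} and \eqref{R} prove (3).

\emph{Step 4: the fluctuation.} The $\Psi_{k,j}$ depend only on $X_0$ modulo $2\pi$, the increments and the noise. The law of $x_0$ modulo $2\pi$ is at most $C\mu_b$, so it suffices to prove (1) under $\bar\E_b$. Let $\psi(X_{2pjh})$ be the conditional mean of $\Psi_{k,j}$ given the path up to time $2pjh$ and the earlier blocks. By \eqref{cond} and \eqref{G}, $\|\psi\|_\infty\le C(1+\zeta)\sqrt h$.

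The variables $\Psi_{k,j}-\psi(X_{2pjh})$ are martingale differences with $L^q$-norm at most $C_q(1+\zeta)h^{1/4}$. As $J\asymp T/\sqrt h$, Burkholder's inequality bounds their average in $L^q$ by $C_q(1+\zeta)\sqrt{h/T}$.

For the remaining terms, split the indices $j$ into residue classes modulo $\lceil1/(2ph)\rceil$. Each class samples $X$ at a step between $1$ and $2$, and its size is of order $T$. By Lemma \ref{standard}(1), the Poisson equation of this chain for the centred $\psi$ has a solution bounded by $C\|\psi\|_\infty$. Burkholder's inequality therefore bounds the centred average over each class by $C_q\|\psi\|_\infty T^{-1/2}$. The same holds for the whole average by Minkowski's inequality. Multiplying by $e^{\nu_k/2}\|M_k^{-1}\|$ and using \eqref{R} proves (1).
\end{proof}

\subsection{Expansion of the likelihood}

We use the following form of the tree formula \cite{BK,AR}. If $(Z_1,\dots,Z_r)$ is a centred Gaussian vector, the joint cumulant of $e^{\ii Z_1},\dots,e^{\ii Z_r}$ equals
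\begin{equation}\label{tree}
\sum_{\mathcal T}\prod_{\{a,a'\}\in\mathcal T}\big(-\mathrm{Cov}(Z_a,Z_{a'})\big)\int_{[0,1]^{\mathcal T}}\exp\Big(-\frac12\int_0^1\sum_{I\in\mathcal P(\omega,u)}\Var\Big(\sum_{a\in I}Z_a\Big)\dd u\Big)\dd\omega .
\end{equation}
The sum is over the $r^{r-2}$ trees on $\{1,\dots,r\}$. The vector $\omega$ assigns a weight to each edge, and $\mathcal P(\omega,u)$ is the partition into the components formed by the edges of weight greater than $u$.

\begin{proof}[Proof of Lemma \ref{lower}]
We apply the chain rule for $\KL$. The observations with index $j<h^{-1/2}$ contribute at most $C\sqrt h\|b-b'\|_\infty^2$, by Girsanov's theorem. This is the first term in both bounds. Now fix $j\ge h^{-1/2}$.

\emph{Step 1: the series.} The log-density of $(Y_0,\dots,Y_j)$ under $b$ with respect to its law under zero drift is $F=\log\E_0[e^{\mathcal W}\mid Y_0,\dots,Y_j]$, where
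\[
\mathcal W=B(X_{jh})-B(X_0)-\int_0^{jh}U(X_t)\dd t,\qquad U:=\tfrac12\mathrm{tr}(A\nabla^2B)+\tfrac12|\nabla B|_A^2 .
\]
We may assume $c_1\le1$. Since $h^{-1/2}\le N^2$, we can write
\[
\mathcal W=\int\sum_{|k|\le2N}\chi(t,k)e^{\ii k\cdot X_t}\,\mathfrak m(\dd t),\qquad \sup_t\sum_k|\chi(t,k)|\le CN^2\epsilon .
\]
Let $F_r$ be the $r$th conditional cumulant of $\mathcal W$ divided by $r!$. Then
\begin{equation}\label{Fr}
F_r=\frac1{r!}\sum_{k_1,\dots,k_r}\int\prod_{a=1}^r\Big(\chi(t_a,k_a)e^{\ii k_a\cdot\hat X_{t_a}}\Big)\,\mathrm{cum}\big(e^{\ii Z_1},\dots,e^{\ii Z_r}\big)\,\mathfrak m^{\otimes r}(\dd t),
\end{equation}
with $Z_a=k_a\cdot(X_{t_a}-\hat X_{t_a})$. The cumulants in \eqref{Fr} do not depend on the data.

Bound the exponential in \eqref{tree} by one. Choose a root of the tree, and sum and integrate over the other vertices, starting from the leaves. By Lemma \ref{post}(1), each of them contributes at most $CN^2\epsilon\cdot N^2h=C\epsilon z^2$. Since $r^{r-2}\le e^rr!$, the series $\sum_rF_ry^r$ converges for $|y|\le2$ if $c_1$ is small. Its exponential agrees near $y=0$ with the entire function $y\mapsto\E_0[e^{y\mathcal W}\mid Y_0,\dots,Y_j]$. Hence $F=\sum_rF_r$.

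Let $\nabla_j$ denote the gradient in $Y_j$. By \eqref{dX}, differentiating \eqref{Fr} gives $r$ terms, the $a$th of which has an extra factor of size at most $CN\|\Sigma(t_a,jh)\|$. Take $a$ as the root and apply Lemma \ref{post}(1) once more. We obtain
\begin{equation}\label{grad}
|\nabla_jF_r|\le CN^3h\,\epsilon\,(C\epsilon z^2)^{r-1},
\end{equation}
uniformly in the data. In particular $|\nabla_jF|\le C\epsilon z^2/N\le1$. The same holds for the quantities $\chi'$, $F_r'$ and $F'$ built from $B'$.

\emph{Step 2: case (1).} The part of $\chi-\chi'$ that is linear in $B-B'$ has total size at most $CN^2\|B-B'\|_W$. For its frequencies, Lemma \ref{post}(2) with $r=q_1=1$ gives $\E e^{\ii Z_1}\le Ce^{-\zeta_0/2}$; here we use $\sqrt h\,\zeta(k)\le C\sqrt h\,z\le C$. The quadratic part of $\chi-\chi'$ has total size at most $CN^2\epsilon\|B-B'\|_W$. For $r\ge2$, we telescope the products in \eqref{Fr} and argue as for \eqref{grad}. Altogether,
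\[
|\nabla_j(F-F')|\le\vartheta:=CN^3h\,\|B-B'\|_W\big(e^{-\zeta_0/2}+\epsilon z^2\big).
\]

\emph{Step 3: case (2).} Here $k_a=q_ak$ with integers $|q_a|\le2$. The corresponding term in \eqref{Fr} depends on $\varphi$ only through the factor $e^{\ii Q\varphi}$, where $Q=\sum_aq_a$. The terms with $Q=0$ therefore cancel in $F-F'$. If $Q\ne0$, every partition of $\{1,\dots,r\}$ has a block $I$ with $\sum_{a\in I}q_a\neq0$. By Lemma \ref{post}(2), the exponential in \eqref{tree} is then at most $Ce^{-\zeta(k)/2}$, for every $r$ and every tree. Keeping this factor in the proof of \eqref{grad} gives
\[
|\nabla_j(F-F')|\le\vartheta:=CN^3h\,\epsilon\,e^{-\zeta(k)/2}.
\]

\emph{Step 4: summation.} Fix $Y_0,\dots,Y_{j-1}$. Under zero drift, $Y_j$ has a Gaussian conditional density $\mathfrak g$ with covariance at most $2\Lambda+hA$. Let $\mathfrak p_u\propto\mathfrak g\exp((1-u)F+uF')$ for $u\in[0,1]$. Then $\mathfrak p_0$ and $\mathfrak p_1$ are the conditional densities of $Y_j$ under $b$ and $b'$. The exponent is $1$-Lipschitz, so the variance of $\mathfrak p_u$ is bounded. Hence
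\[
\KL(\mathfrak p_0,\mathfrak p_1)=\int_0^1(1-u)\Var_{\mathfrak p_u}(F-F')\,\dd u\le C\vartheta^2 .
\]
There are at most $n$ indices $j$, and $n(N^3h)^2=TN^2z^2$. Both bounds follow.
\end{proof}

\subsection{Proofs of the theorems}

\begin{proof}[Proof of Theorem \ref{thm1}]
Write $k=k_n$ and $\zeta=\zeta(k)$. We have $b_{n,\varphi}=A\nabla B$ with $B=\epsilon\cos(k\cdot x+\varphi+\pi)$ and $\epsilon=u_0/|Ak|$. With $N=|k|$, we have $z\asymp\log T$, $N\epsilon\asymp1$ and $\epsilon^2\le C\sqrt h$.

Let $c>1$. Then $Tz^2e^{-\zeta}\to0$, so Lemma \ref{lower}(2) and Pinsker's inequality prove the second assertion of (1). If $\kappa<1/2$, then also $Tz^6\epsilon^2\to0$, and Lemma \ref{lower}(1) with $B'=0$ proves (3).

Now let $c<1$ and $b=b_{n,\varphi}$. By Lemma \ref{upper}(1), $\tilde f_k-\bar\E_b\tilde f_k\to0$ in probability. Since $\ii u_n\cdot\hat b(k)=u_0^2e^{\ii\varphi}/2$, the first assertion of (1) follows once we show that $\bar\E_b\tilde f_k-\hat b(k)\to0$ uniformly in $\varphi$. Here $\mu_b=e^{2B}/Z$ with $Z=1+O(\epsilon^2)$. By \eqref{Xi} and Girsanov's theorem,
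\[
M_k\,\bar\E_b\tilde f_k=Z^{-1}\,\bar\E_0\Big[\Xi\exp\Big(B(X_0)+B(X_\ell)-\int_0^\ell U(X_t)\dd t\Big)\Big].
\]
The exponent is a superposition of the variables $e^{\ii qk\cdot X_t}$ with integers $|q|\le2$. Its parts that are linear and quadratic in $\epsilon$ have total mass at most $C\epsilon\zeta$ and $C\epsilon^2\zeta$ respectively. Expand the exponential in its power series. With $\mathfrak n(t)=\sum_{a:t_a\ge t}q_a$, Gaussian integration gives
\[
\bar\E_0\Big[\Xi\prod_{a=1}^re^{\ii q_ak\cdot X_{t_a}}\Big]=\mathbf 1_{\{\sum_aq_a=1\}}\exp\Big(-\frac12\int_0^\ell|\mathfrak nk-g|_A^2\Big)\,\ii Ak\int_0^\ell\phi\,\mathfrak n .
\]
Since $\mathfrak n$ takes integer values, \eqref{diag} gives $|\mathfrak nk-g|_A^2\ge\min(|g|_A^2,|k-g|_A^2)$. This minimum integrates to $E(\ell/2)$. The last display is therefore bounded by $Cr\ell|k|e^{-E(\ell/2)/2}$.

The term of order zero in $\epsilon$ vanishes. The term of order one equals $M_k\hat b(k)$. Indeed, as $\epsilon\to0$ with $h$ and $k$ fixed, $\hat f_b(k)=\hat b(k)+O(\epsilon^2)$, and $r_k(b)=O(\epsilon^2)$ by \eqref{rk}--\eqref{K}. The remaining terms add up to at most $C\ell|k|(\epsilon\zeta)^2e^{-E(\ell/2)/2}$. By \eqref{Minv},
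\[
|\bar\E_b\tilde f_k-\hat b(k)|\le C|k|\epsilon^2\zeta^4\le C\epsilon\zeta^4\to0 .
\]

It remains to prove (2). The drifts there are uniformly bounded, and the search set has polynomially many elements $l$. Lemma \ref{upper}(1) with large $q$, and Lemma \ref{upper}(2) with $\kappa\le1$, show that $\max_l|\tilde f_l-\hat f_b(l)|\to0$ in probability. We have
\[
\hat f_b(l)=\widehat{b_0\mu_b}(l)+\frac{u'_n}{2\ii}\big(e^{\ii\varphi}\hat\mu_b(l-k)-e^{-\ii\varphi}\hat\mu_b(l+k)\big).
\]
Both $\mu_b$ and $b_0\mu_b$ are bounded in $H^1$. Moreover $|l|\ge\log n$ and $\max_\pm|l\pm k|\ge|k|$. Hence, uniformly in $l$,
\[
|\hat f_b(l)|=\frac{u_0}2\max_\pm|\hat\mu_b(l\pm k)|+o(1).
\]
Finally, $\hat\mu_b(0)=1$, while $|\hat\mu_b(l')|\le1-\inf\mu_b\le1-C^{-1}$ for $l'\ne0$. As $\pm k$ belong to the search set and $|\tilde f_k|=|\tilde f_{-k}|$, this proves (2).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm2}]
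\emph{Upper bounds.} All estimates are uniform in $b\in\mathcal B(L)$. Write $f=f_b$, $\mu=\mu_b$ and
\[
\mathcal S^2:=\sum_{|k|\le N}|\tilde f_k-\hat f(k)-r_k(b)|^2 .
\]
By Lemma \ref{upper}(1), $\E_b\mathcal S^2\le CN^dT^{-1}e^{(1+\delta)vN^2}$. If $\kappa\le\kappa_0$, then $vN^2$ is bounded, and this is $O(N^{-2s})$. If $\kappa>\kappa_0$, it is at most $CN^dh^{\kappa_0+\delta^2(\kappa-\kappa_0)}=o(N^{-2s})$.

In both cases the Lipschitz constant in Lemma \ref{upper}(3) is at most $\varkappa:=Ch^{\delta^2/4}$. Put $e_m:=\|f^{(m)}-f\|$. The projection on $\mathcal F$ is $1$-Lipschitz and fixes $f$, so
\[
\|\check f^{(m)}-\Pi_Nf\|\le\mathcal S+\varkappa e_m,\qquad e_{m+1}\le\mathcal S+\varkappa e_m+CN^{-s}.
\]
Since $\varkappa^{m_*}=o(N^{-s})$, we get $e_{m_*}\le C(\mathcal S+N^{-s})$. Hence
\[
\|\check f^{(m_*)}-\Pi_Nf\|\le C\mathcal S+o(N^{-s}).
\]
By \eqref{FP}, $\|\mu[\Pi_Nf]-\mu\|\le CN^{-s-1}$, so the same bound holds for $\|\mu[\check f^{(m_*)}]-\mu\|$. As $\mu\ge c_0$ and $\|\Pi_Nf\|_\infty\le C$,
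\[
\big\|\check b_n-\Pi_{(1-\delta)N}(\mu^{-1}\Pi_Nf)\big\|\le C\mathcal S+o(N^{-s}).
\]
Young's inequality for convolutions and Lemma \ref{standard}(3) give
\[
\big\|\Pi_{(1-\delta)N}\big(\mu^{-1}(f-\Pi_Nf)\big)\big\|\le CN^{-s}\sum_{|l|\ge\delta N}\big|\widehat{\mu^{-1}}(l)\big|=o(N^{-s}).
\]
By orthogonality,
\[
\E_b\|\check b_n-b\|^2\le C\,\E_b\mathcal S^2+o(N^{-2s})+L^2\big((1-\delta)N\big)^{-2s}.
\]
This proves the assertions about $\check b_n$. Letting $\delta\to0$ gives the upper bound in (3).

\emph{Lower bounds.} From here on $N$ is a new cut-off. Let $\mathcal K\subset\{k\in\Z^d:0<|k|\le N\}$ contain no two opposite vectors. For $\sigma\in\{\pm1\}^{\mathcal K}$ put
\[
b_\sigma(x):=\sqrt2\,\theta\sum_{k\in\mathcal K}\sigma_k\frac{Ak}{|Ak|}\sin(k\cdot x).
\]
These drifts have the form $A\nabla B_\sigma$. They lie in $\mathcal B(L)$ if
\begin{equation}\label{ball}
\theta^2|\mathcal K|\le L^2(1+N^2)^{-s}.
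\end{equation}
Since $(y-\theta)^2+(y+\theta)^2\ge2\theta^2$ for all real $y$, Assouad's averaging argument gives
\begin{equation}\label{assouad}
\mathcal R_n\ge\theta^2|\mathcal K|\Big(1-\max\TV(P_{b_\sigma},P_{b_{\sigma'}})\Big),
\end{equation}
where the maximum is over pairs that differ in one coordinate.

For (1), take $N=T^{1/(2s+d)}$, let $\mathcal K$ consist of all $k$ with $|k|\le N$ and positive first coordinate, and let $\theta$ be a small multiple of $T^{-1/2}$. Then \eqref{ball} holds, and Girsanov's theorem bounds the divergence of neighbours by $CT\theta^2$. So \eqref{assouad} gives the claim.

For (2), take $\mathcal K=\{k\}$ with $k=(N,0,\dots,0)$, where $N$ is the least positive integer such that $\zeta(k)\ge\log T$. Choose $\theta$ with equality in \eqref{ball}. Then $N^2\asymp h^{-1/2}\log T$, and Lemma \ref{lower}(2) bounds the divergence by $C\theta^2\log^2T\to0$. Hence $\mathcal R_n\ge(1+o(1))L^2N^{-2s}$.

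For (3), let $e$ be a unit eigenvector of $V$ for the eigenvalue $v$. Define $N$ and $\mathcal K$ by
\[
(1-\delta)^3vN^2=(\kappa-\kappa_0)\log(1/h),\qquad \mathcal K=\{k\in\Z^d:|k|\le N,\ k\cdot e\ge(1-\delta)N\},
\]
and choose $\theta$ with equality in \eqref{ball}. Then $|\mathcal K|\asymp N^d$, $T\theta^2\le Ch^{-(\kappa-\kappa_0)}$ and $z\asymp\log(1/h)$. Lemma \ref{lower}(1) applies to neighbours, with
\[
N\|B_\sigma-B_{\sigma'}\|_W\le C\theta,\qquad e^{-\zeta_0}=h^{(\kappa-\kappa_0)/(1-\delta)},\qquad \epsilon^2\le C\theta^2N^{2d-2}\le Ch^{(2s+2-d)/4}.
\]
Since $(2s+2-d)/4>1\ge\kappa-\kappa_0$, the divergence tends to zero. By \eqref{assouad},
\[
\mathcal R_n\ge(1+o(1))\,L^2\left(\frac{(1-\delta)^3v}{(\kappa-\kappa_0)\log(1/h)}\right)^s .
\]
Here $(\kappa-\kappa_0)\log(1/h)=\log(Th^{\kappa_0})+O(1)$ and $v=\lambda_{\max}(A\#\Lambda)\sqrt h/2$. Letting $\delta\to0$ completes the proof.
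\end{proof}

\end{document}
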